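\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{Alg}{Algorithm}

\begin{document}
\title{Data Center Server Provision with Multiple Sleep Modes: Exact and Approximate Decomposition into Single-Server Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a data center with $N$ equally fast servers that share $L$ sleep modes. Requests are served or rejected in their arrival slot, and the traffic is an arbitrary exogenous random process. We compare the best centralized policy with a distributed policy in which each server solves a single-server problem, both knowing the traffic law. If setup times are deterministic and a setup can be stopped in any mode it has reached, the distributed policy is exactly optimal. If deterministic setups cannot be stopped, its waste (the cost above that of an ideal power-proportional system) is at most $1+\Gamma$ times the minimum. Here $\Gamma\le L$ depends only on the setup times, and factors arbitrarily close to $\Gamma$ occur. If servers must fix their sleep durations in advance, as in the model of Wei and Neely, the worst-case factor is $\Theta(\log N)$ for any number of modes. This last result allows random setup times whose maximum is a bounded multiple of their mean. For deterministic setups that cannot be stopped, integer loads and sufficiently costly rejections, we also give an algorithm that needs only forecasts. Its factor is $4+2\Gamma$, up to additive terms for initialization and forecast error. Finally, in the exact case, $\lceil B/V\rceil+1$ spare servers and a mean delay below $V$ suffice to match any policy with a request buffer of size $B$, apart from the power of the spares and a start-up term.
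\end{abstract}

\section{Introduction}
\subsection{Overview}
Consider a pool of $N$ servers facing a load that changes over time. Unneeded servers can sleep in one of $L$ modes. A deeper mode draws less power but needs a longer setup before the server can work again. When setups take much longer than requests can wait, the controller must keep reserves at several depths and move them as it learns about future load. Its freedom to do so depends on the wake-up mechanism:
\begin{itemize}
\item Staged: A setup from a deep mode passes through the shallower modes and can be stopped there. An example is a machine that boots, starts a runtime and then loads its data. With one mode, this just means that a setup can be cancelled.
\item On-demand: A sleeping server can be woken at any time, but its setup runs to completion.
\item Timed: A server fixes its mode and sleep duration when it leaves the active state, and cannot be reached until it returns. This is the mechanism of Wei and Neely \cite{WN}.
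\end{itemize}

Two things make the problem hard. First, the state must record how many servers are at each step of a setup. The number of states is therefore exponential in the smaller of $N$ and the setup time, even for identical servers. In the trace experiment of \cite{WN}, both $N$ and the mean setup time are about $1000$. Second, all servers see the same load, so its randomness does not average out as $N$ grows.

This paper asks how much is lost by replacing the joint problem with $N$ single-server problems. For staged setups nothing is lost. For the other two mechanisms we determine the worst-case loss up to a constant factor.

\subsection{Related works}
The work in \cite{WN} gives a distributed algorithm with cost gap $O(1/V)$ and queues of size $O(V)$ for heterogeneous servers with several sleep modes. The work in \cite{WN2} extends the method to general coupled renewal systems. Both assume i.i.d.\ arrivals and use large queues to absorb the frame lengths. The value of sleep modes with long setups under varying load is studied experimentally in \cite{GHK}, and \cite{WN} notes the lack of performance bounds for those algorithms.

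Queueing treatments analyze particular policies \cite{GHA}, prove optimality as $N\to\infty$ \cite{MD,MDBL}, or approximate the joint Markov decision process (MDP) \cite{Chit}. Recent results on weakly coupled MDPs, such as \cite{Hong}, give gaps that vanish as $N\to\infty$ and assume that the subsystems move independently. Work on right-sizing allows arbitrary loads but takes transitions to be instantaneous. With one sleep mode, the optimal deterministic competitive ratio is $3$ \cite{LWAT,AQ}. Several modes are treated for one server in \cite{AIS}, and for many servers with known load in \cite{Albers}.

The closest work is on splitting a problem into units. It is used for servers with one sleep mode and no setup time in \cite{LCA}, and for reversible investment in \cite{GT}. Serial inventory systems decompose by echelon \cite{CS}, by unit \cite{MT}, and in the presence of reverse flows \cite{AO}. Our exact result applies this idea to sleep modes, which play the role of echelons. It relies on units not overtaking one another, and this property fails for the other two mechanisms. Our forecast algorithm borrows lazy switching from \cite{LWAT}, and borrows from \cite{LPRS,LRTW} the idea of acting on conditional expected costs one lead time ahead.

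\subsection{Contributions}
We prove the following for equally fast servers with common sleep modes, no request queue and arbitrary exogenous traffic.
\begin{itemize}
\item With deterministic staged setups, a distributed policy is exactly optimal (Theorem~\ref{th:exact}). For observed Markov traffic it is computed in time polynomial in $N$, the setup time and the number of traffic states.
\item With deterministic on-demand setups, its worst-case waste ratio lies between $\Gamma$ and $1+\Gamma$ (Theorem~\ref{th:demand}). We have $\Gamma<2$ if each setup time is at least twice the previous one.
\item With timed sleep, the ratio is $\Theta(\log N)$, provided setup times are at most a constant times their mean (Theorem~\ref{th:timed}).
\item With deterministic on-demand setups, integer loads and sufficiently costly rejections, a cascade of $L$ virtual queues driven by forecasts has ratio $4+2\Gamma$, up to additive terms (Theorem~\ref{th:forecast}).
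\end{itemize}
Theorem~\ref{th:queue} extends the first result to request queues, using spare servers and extra delay. To our knowledge, these are the first exact solution and the first multiplicative guarantees on waste for many servers with several sleep modes, positive setup times and general traffic. They do not contain the theorem of \cite{WN}, which allows each server its own speed and modes.

\section{Problem formulation}
The system runs over slots $t\in\{1,\ldots,T\}$. Sums over $t$ have this range unless stated otherwise.

\subsection{Front-end traffic}
Let the filtration $\F_t$ describe the outside information available when the decisions for slot $t$ are made. It contains the traffic up to and including slot $t$, and any side information. It is not affected by the controller, and it is trivial for $t\le0$. If $m$ servers are active in slot $t$, the system pays a penalty $f_t(m)$.

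\begin{assumption}
The function $f_t$ is bounded and $\F_t$-measurable, and it is nonincreasing and convex on $\{0,\ldots,N\}$.
\end{assumption}

No independence or stationarity is assumed. The main example is rejection at price $c(t)$ of a load $\lambda(t)$ measured in servers:
\begin{equation}\label{eq:reject}
f_t(m)=c(t)\,(\lambda(t)-m)^+ .
\end{equation}
Random service amounts are also covered: replace $m$ by a sum of $m$ i.i.d.\ nonnegative amounts and average over them. The \emph{marginal value} of the $k$th server is
\[
v_k(t)=f_t(k-1)-f_t(k).
\]
By assumption, $v_1(t)\ge\cdots\ge v_N(t)\ge0$.

\subsection{Server model}
Server $k$ draws power $e_k$ when active, $g_j$ in sleep mode $j$, and $W$ during setup. Power is measured relative to the deepest mode. All servers are active in slots $t\le0$.

\begin{assumption}
$0=g_L<\cdots<g_1<e_1\le\cdots\le e_N\le W$.
\end{assumption}

The three mechanisms are defined as follows.
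\begin{itemize}
\item \emph{Staged.} The setup times are integers $1\le\tau_1<\cdots<\tau_L$. A server starts each slot with a \emph{deficit} $s$, the number of setup slots it still needs. The deficit is $0$ after an active slot and $\tau_j$ after a slot in mode $j$. A setup slot reduces it by one. The server may be active if $s=0$, may spend the slot in setup if $s>0$, and may sleep in any mode $j$ with $\tau_j\ge s$.
\item \emph{On-demand.} The rules are the same, except that a setup continues until the deficit is $0$.
\item \emph{Timed.} After an active slot, a server either stays active or chooses a mode $j$ and any integer $I\ge1$. It then sleeps for $I$ slots, performs a setup, and is active for one slot. The setup length is an independent random integer in $[1,\bar\tau_j]$ whose law depends only on $j$ and has mean $\tau_j$.
\end{itemize}
Under the last two mechanisms, a setup or timed sleep begun by slot $T$ is paid for in full. Define
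\begin{equation}
\Gamma=\max_j\frac{\tau_1+\cdots+\tau_j}{\tau_j},\qquad
\rho=\max_j\frac{\bar\tau_j+1}{\tau_j}.
\end{equation}
The first is used for on-demand setups and satisfies $\Gamma\le L$. The second is used for timed sleep, and $\rho\le2$ when setup times are deterministic.

\subsection{Performance objective}
A policy $\pi$ may use $\F_t$, the history of all servers and independent randomization. Let $m(t)$ be its number of active servers. Its cost is
\[
C(\pi)=\E\Big[\text{total energy}+\sum_t f_t(m(t))\Big].
\]
Let $C^*=\inf_\pi C(\pi)$ under the mechanism in question. Write $\bar f=\E\sum_tf_t(N)$. A system with free and instantaneous transitions would pay
\[
C_0=\bar f+\E\sum_t\sum_k\min\{e_k,v_k(t)\}.
\]
We call $C(\pi)-C_0$ the \emph{waste} of $\pi$. For nonnegative penalties, a bound on the ratio of wastes implies the same bound on the ratio of costs.

Let $\mathcal E$ be the energy that $\pi$ spends in sleep and setup, and let $\mathcal S\le\mathcal E$ be the part spent in setup. Any $m$ active servers draw at least $e_1+\cdots+e_m$. Hence
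\begin{align}
C(\pi)&\ge\bar f+\E\sum_t\Big[\sum_{k\le m(t)}e_k+\sum_{k>m(t)}v_k(t)\Big]+\E\mathcal E\label{eq:lower}\\
&\ge C_0+\E\mathcal E.\label{eq:lower2}
\end{align}

\section{Two distributed control algorithms}
\subsection{Intuition on the algorithm design}
Make server $k$ responsible for the $k$th unit of load. A \emph{single-server policy} $\pi_k$ uses only $\F_t$, the server's own history and private randomization. We charge it
\[
J_k(\pi_k)=\E\Big[\text{own energy}+\sum_tv_k(t)\ind\{\text{inactive at }t\}\Big].
\]
If $m$ servers are active, the marginal values of the inactive ones sum to at least $\sum_{k>m}v_k(t)=f_t(m)-f_t(N)$. Therefore
\begin{equation}\label{eq:upper}
C(\pi_1,\ldots,\pi_N)\le\bar f+\sum_kJ_k(\pi_k).
\end{equation}

For the other direction, sort the servers of a central policy in every slot by how soon they could be active. Let server $k$ imitate whichever server is $k$th. The identity of that server changes whenever one server overtakes another. With staged setups, such a change is free. Otherwise it can force an extra setup, and the analysis counts these setups.

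\subsection{Single-server optimization}
\begin{Alg}
Each server $k$ runs a nonrandomized single-server policy that minimizes $J_k$.
\end{Alg}
A minimizer exists by backward induction, since sleep durations above $T$ are never needed. Computing it requires the law of the traffic. Let $C_1$ be the cost of Algorithm 1. By \eqref{eq:upper},
\begin{equation}\label{eq:alg1}
C_1\le\bar f+\sum_kJ_k(\pi_k)\quad\text{for all }\pi_1,\ldots,\pi_N .
\end{equation}

\subsection{Following a target mode}
Call the active state mode $0$. Let $M(t)\in\{0,\ldots,L\}$ be a target known in slot $t$, with $M(t)=0$ for $t\le0$. An on-demand server \emph{follows} $M$ if it applies the first of these rules that fits:
\begin{enumerate}
\item If a setup is unfinished, continue it.
\item If slot $t-1$ was spent in a mode $j>M(t)$, begin a setup.
\item Spend slot $t$ in mode $M(t)$.
\end{enumerate}

\subsection{Thresholding algorithm on forecasts}
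The second algorithm avoids dynamic programming. It is for on-demand setups and the penalty \eqref{eq:reject} with $\lambda(t)\in\{0,\ldots,N\}$. Fix a server $k$, and omit $k$ from the following notation:
\begin{gather*}
u(t)=\ind\{\lambda(t)\ge k\},\qquad o_0(t)=(c(t)-e_k)u(t),\\
g_0=e_k,\qquad w_j=g_{j-1}-g_j,\qquad b_j=\frac{W\tau_j}{2\Gamma}.
\end{gather*}
The server keeps one virtual queue $z_j\in[0,b_j]$ for each mode. This queue works $\tau_j$ slots ahead of real time. It fills with the predicted overflow of the previous queue, and it drains with the predicted cost of staying out of mode $j$.

\begin{Alg}
Each server sets $z_j(0)=F_j(0)=0$ and proceeds as follows.
\begin{itemize}
\item For each $j\in\{1,\ldots,L\}$ and $t\in\{1,\ldots,T\}$, it obtains two bounded, nonnegative, $\F_{t-\tau_j}$-measurable forecasts: $a_j(t)$ for $o_{j-1}(t)$, and $d_j(t)$ for $w_j(1-u(t))/2$.
\item With $\tilde z=z_j(t-1)+a_j(t)-d_j(t)$, it sets
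\[
z_j(t)=\min\{\tilde z^+,b_j\},\qquad o_j(t)=(\tilde z-b_j)^+ .
\]
\item It sets the flag $F_j(t)$ to $1$ if $z_j(t)=b_j$, to $0$ if $z_j(t)=0$, and to $F_j(t-1)$ otherwise. Flags are $0$ for $t>T$. Let $G_j(t)=\min_{i\ge j}F_i(t)$.
\item It follows the target $M(t)$, defined as the largest $j$ such that $G_j=0$ throughout $[t,t+\tau_j]$, or $0$ if there is no such $j$.
\end{itemize}
\end{Alg}
The algorithm is causal because $G_j(t)$ is $\F_{t-\tau_j}$-measurable. Let $C_2$ be its cost.

\section{Performance Analysis}
\subsection{Sorting the servers}
Under the staged and on-demand mechanisms, give each server a \emph{position} $x$ in each slot:
\[
x=\begin{cases}
0,&\text{if it is active;}\\
s,&\text{in a setup slot begun with deficit }s;\\
\tau_j+\frac12,&\text{if it sleeps in mode }j.
\end{cases}
\]
For $x>0$, let $p(x)$ be the power drawn in position $x$. The deficit after the slot is $h(x)=\max\{\lceil x\rceil-1,0\}$, which is nondecreasing in $x$. A \emph{ladder path} is a sequence of positions with $x(t)=0$ for $t\le0$ and
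\begin{equation}\label{eq:ladder}
x(t)\ge h(x(t-1)).
\end{equation}
A staged server can realize exactly those ladder paths for which \eqref{eq:ladder} is an equality whenever $x(t)$ is an integer. Every ladder path satisfies, for integers $s\ge0$,
\begin{equation}\label{eq:back}
x(t)\le s\quad\Longrightarrow\quad x(t-1)\le s+1 .
\end{equation}

Fix a policy $\pi$, and let $x_{(1)}(t)\le\cdots\le x_{(N)}(t)$ be the sorted positions of its servers. Then $x_{(k)}(t)=0$ exactly when $k\le m(t)$. Since the traffic is exogenous, a single server can compute these positions by simulating $\pi$.

\begin{lemma}\label{lem:sort}
Each $x_{(k)}$ is a ladder path. Moreover, let $U_j$ count the pairs $(k,t)$ with $x_{(k)}(t-1)>\tau_j\ge x_{(k)}(t)$. Under the on-demand mechanism,
\begin{equation}\label{eq:cross}
\sum_jW\tau_jU_j\le\Gamma\mathcal S .
\end{equation}
\end{lemma}
\begin{proof}
Sorting preserves coordinatewise inequalities and commutes with the nondecreasing map $h$. This proves the first claim.

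Let $Y_j(t)$ count the servers with position at most $\tau_j$. Then $U_j=\sum_t(Y_j(t)-Y_j(t-1))^+$. A server enters this set only during a setup from a mode $i\ge j$, and at most once per setup. A setup from mode $i$ thus contributes at most $W(\tau_1+\cdots+\tau_i)\le\Gamma W\tau_i$ to the left side of \eqref{eq:cross}.
\end{proof}

\subsection{Exact optimality with staged setups}
\begin{lemma}\label{lem:short}
Let $x$ be a ladder path revealed slot by slot. A staged server can be active whenever $x(t)=0$ and draw at most $p(x(t))$ in every other slot.
\end{lemma}
\begin{proof}
Let $y(t)=x(t)$ if $x(t)$ is a sleep position, and $y(t)=h(y(t-1))$ otherwise. Suppose $y(t-1)\le x(t-1)$. Then
\[
h(y(t-1))\le h(x(t-1))\le x(t),
\]
so the move to $y(t)$ is legal and $y(t)\le x(t)$. By induction this holds in all slots. In particular, $x(t)=0$ implies $y(t)=0$. The two paths differ only when $x(t)$ is a setup position, and no state draws more than $W$.
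\end{proof}

\begin{theorem}\label{th:exact}
Under the staged mechanism, $C_1=C^*$.
\end{theorem}
\begin{proof}
Given any $\pi$, let $\pi_k$ apply Lemma~\ref{lem:short} to $x_{(k)}$. In slot $t$, server $k$ is charged $e_k$ if $k\le m(t)$. Otherwise it is charged at most $p(x_{(k)}(t))+v_k(t)$. The terms $p(x_{(k)}(t))$ sum to $\mathcal E$, so \eqref{eq:lower} and \eqref{eq:alg1} give $C_1\le C(\pi)$.
\end{proof}

\begin{corollary}
Suppose $\F_t$ is generated by a Markov chain with $S$ states, and $f_t$ is a fixed function of the current state. Under the staged mechanism, the minimum time average expected cost is attained by stationary single-server policies. They are found by solving $N$ MDPs, each with $S(\tau_L+1)$ states and at most $L+1$ actions per state.
\end{corollary}
\begin{proof}
The state of problem $k$ is the traffic state together with the deficit. In a finite MDP, the optimal $T$-slot cost divided by $T$ converges to the optimal average cost. A stationary policy attains this limit and can be found by linear programming \cite[Ch.~9]{Put}. The proof of Theorem~\ref{th:exact} shows that $C^*=\bar f+\sum_k\min J_k$. Divide by $T$ and apply \eqref{eq:upper} to the stationary policies.
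\end{proof}

\subsection{On-demand setups}
\begin{lemma}\label{lem:follow}
A server following $M$ begins a setup from mode $j$ in slot $t$ only if $M(t-1)=j>M(t)$. It is active in slot $t$ if $M(s)<j$ for every $j\ge1$ and every $s\in[t-\tau_j,t]$.
\end{lemma}
\begin{proof}
The server sleeps only in the target mode, which gives the first claim. If slot $t$ belonged to a setup from mode $j$, then $M(s)=j$ for some $s\in[t-\tau_j,t-1]$. The hypothesis excludes this. So rule 3 applies in slot $t$, with $M(t)=0$.
\end{proof}

\begin{theorem}\label{th:demand}
Under the on-demand mechanism,
\[
C_1-C_0\le(1+\Gamma)(C^*-C_0).
\]
Conversely, for any setup times and any $\gamma<\Gamma$, there is an instance with those setup times in which $C_1-C_0>\gamma(C^*-C_0)$.
\end{theorem}
\begin{proof}
Given $\pi$, let server $k$ follow
\[
M(t)=\#\{j:\tau_j<x_{(k)}(t)\}.
\]
If $x_{(k)}(t)=0$, then $x_{(k)}(t-s)\le s$ for all $s\ge0$ by \eqref{eq:back}. Lemma~\ref{lem:follow} then shows that the server is active in slot $t$. In any other slot outside its own setups, it draws at most $p(x_{(k)}(t))$. By Lemma~\ref{lem:follow}, the servers together begin at most $U_j$ setups from mode $j$. Hence \eqref{eq:lower}, \eqref{eq:alg1} and \eqref{eq:cross} give
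\[
C_1\le C(\pi)+\Gamma\,\E\mathcal S .
\]
Finally, $\E\mathcal S\le C(\pi)-C_0$ by \eqref{eq:lower2}. The converse is proved in Appendix B.
\end{proof}

\subsection{Timed sleep}
A central policy can stagger its timers so that some server is always about to return. A server responsible for one level of load must instead return on its own to check whether it is needed. The next lemma bounds the cost of these checks.

Let $\mathcal J$ be a finite collection of intervals of slots, with repetitions allowed. The \emph{return time} of an interval is the first slot after it. Let $X(t)\le N$ be the number of intervals containing $t$. For each level $q\in\{1,\ldots,N\}$, cut the set $\{t:X(t)\ge q\}$ into \emph{pieces} as follows. Take its first slot $t$ that is not yet covered. Let $t'$ be the $q$th largest return time among the intervals containing $t$. Make $[t,t')$ a piece, and repeat. We have $X\ge q$ on this piece, and its length is determined by the intervals that have begun by slot $t$. Let $\mathcal P$ be the collection of all pieces at all levels.

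\begin{lemma}\label{lem:pieces}
For every $\theta>0$,
\[
\sum_{P\in\mathcal P}\min\{|P|,\theta\}\le(9+4\log_2N)\sum_{J\in\mathcal J}\min\{|J|,\theta\}.
\]
\end{lemma}
The proof is in Appendix A. The pieces do not depend on $\theta$, which is why the next bound does not depend on the number of modes.

\begin{theorem}\label{th:timed}
Under the timed mechanism,
\[
C_1-C_0\le\rho\,(9+4\log_2N)(C^*-C_0).
\]
Conversely, for any $N$ and $\gamma<\ln(1+3N/5)$, there is an instance with one mode and a deterministic setup time in which $C_1-C_0>\gamma(C^*-C_0)$.
\end{theorem}
\begin{proof}
Define
\[
\phi(\ell)=\min\Big\{W\ell,\ \min_j\big[g_j\ell+(W-g_j)(\bar\tau_j+1)\big]\Big\}.
\]
A server that has just been active can spend the next $\ell$ slots with energy at most $\phi(\ell)$ and be active in the last of them. If $\phi(\ell)=W\ell$, it stays active. Otherwise the minimizing $j$ has $\ell>\bar\tau_j+1$. The server then sleeps in mode $j$ for $\ell-\bar\tau_j-1$ slots and stays active after the setup.

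The function $\phi$ is concave, piecewise linear and zero at $0$. It is eventually constant because $g_L=0$. So it is a nonnegative combination of functions $\min\{\ell,\theta\}$, and Lemma~\ref{lem:pieces} holds with $\phi$ in their place.

Given $\pi$, server $k$ simulates it with privately drawn setup times. It draws each setup time when the simulated server goes to sleep, but shows the simulated controller only what that controller would observe. Let $\mathcal J$ consist of the simulated absences, each being a sleep together with its setup. Then $X(t)=N-m(t)$ for $t\le T$, and server $k$ knows the return time of each absence as soon as it begins.

Server $k$ uses level $q=N+1-k$. It stays active outside the pieces of that level, which is exactly when $k\le m(t)$. It spends each piece $P$ as above, with energy at most $\phi(|P|)$. This is feasible because it is active in the slot before each piece. Put $\beta=9+4\log_2N$. By \eqref{eq:lower}, \eqref{eq:alg1} and Lemma~\ref{lem:pieces},
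\[
C_1\le C(\pi)-\E\mathcal E+\beta\,\E\sum_{J\in\mathcal J}\phi(|J|).
\]
An absence with mode $j$ and sleep duration $I$ satisfies
\[
\phi(|J|)\le g_jI+W(\bar\tau_j+1)\le\rho\,(g_jI+W\tau_j).
\]
Here $g_jI+W\tau_j$ is its expected energy given the controller's information when it begins. Hence $\E\sum_J\phi(|J|)\le\rho\,\E\mathcal E$, and
\[
C_1\le C(\pi)+(\beta\rho-1)\E\mathcal E .
\]
Now apply \eqref{eq:lower2}. The converse is proved in Appendix B.
\end{proof}

\subsection{Near optimal waste from forecasts}
Write $\E_{j,t}$ for conditional expectation given $\F_{t-\tau_j}$. The forecast error of Algorithm 2 is $\varepsilon=\varepsilon_a+\varepsilon_d$, where
\begin{align*}
\varepsilon_a&=\sum_{k,j,t}\E\big|a_j(t)-\E_{j,t}\,o_{j-1}(t)\big|,\\
\varepsilon_d&=\sum_{k,j,t}\E\big|d_j(t)-\tfrac12w_j\E_{j,t}(1-u(t))\big|.
\end{align*}
Errors are measured from conditional means, not from realized values. So $\varepsilon=0$ is possible however unpredictable the traffic is.

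\begin{theorem}\label{th:forecast}
Assume the on-demand mechanism and the penalty \eqref{eq:reject}, with $\lambda(t)\in\{0,\ldots,N\}$ and bounded $c(t)\ge e_N+g_1$. Then
\[
C_2-C_0\le(4+2\Gamma)(C^*-C_0+NW\tau_L)+(6+2\Gamma)\varepsilon .
\]
If every $a_j(t)$ forecasts $o_0(t)$ instead of $o_{j-1}(t)$, and $\varepsilon_a$ is defined accordingly, the bound holds with $L(C^*-C_0)$ in place of $C^*-C_0$.
\end{theorem}
The proof, in Appendix C, shows that the inflow retained by the virtual queues bounds both the optimal waste from below and the algorithm's waste from above. The second form of the theorem needs only forecasts of the traffic itself.

If the traffic is known $\tau_L$ slots ahead, exact forecasts require no statistical model. Applying the theorem to a deterministic process then gives the bound, with $\varepsilon=0$, on every individual trace against the offline optimum.

\section{Request queues via smoothing}
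\subsection{Smoothing the load}
Now let requests wait. Work $\lambda(t)\ge0$ is bounded, an active server completes one unit per slot, and rejection has a constant price $c$. A policy with buffer $B$ serves $\mu(t)\in[0,m(t)]$ and rejects $r(t)\ge0$. It starts from $Q(0)=0$ and keeps
\[
Q(t)=Q(t-1)+\lambda(t)-\mu(t)-r(t)\in[0,B].
\]
Let $C_B^*$ be the infimum of expected energy plus rejection cost over all such policies with $N$ staged servers.

Fix $V\ge1$. Our front end holds the arriving work in one queue and releases a fraction $1/V$ of it in every slot. The released load is
\[
\hat\lambda(t)=\sum_{s\ge0}\omega_s\lambda(t-s),\qquad \omega_s=\frac1V\Big(1-\frac1V\Big)^s,
\]
where $\lambda(t)=0$ for $t\le0$. The mean delay is $\sum_ss\,\omega_s=V-1$. We add $n_0=\lceil B/V\rceil+1$ spare servers that are always active, each drawing at most $W$. The original servers run Algorithm 1 with
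\[
f_t(m)=c\,(\hat\lambda(t)-n_0-m)^+ .
\]
Neither system is charged for work still queued after slot $T$.

\subsection{Performance guarantee}
\begin{theorem}\label{th:queue}
Under the staged mechanism, the expected cost of this system, including its spare servers, is at most
\[
C_B^*+(\lceil B/V\rceil+1)WT+NW(V-1).
\]
\end{theorem}
\begin{proof}
Fix a policy with buffer $B$ and positions $x_n(t)$. For $t\le0$ put $m(t)=N$ and $Q(t)=\mu(t)=r(t)=0$. Define $\hat m$ and $\hat r$ by averaging with the weights $\omega_s$. These weights are nonincreasing and $Q\ge0$, so
\[
\sum_s\omega_s\big[Q(t-s)-Q(t-s-1)\big]\le\omega_0Q(t)\le B/V .
\]
Thus $\hat\lambda\le\hat m+\hat r+B/V$, which gives $f_t(\lfloor\hat m(t)\rfloor)\le c\,\hat r(t)$.

For $y\in(0,N]$, define the weighted order statistic
\[
\xi_y(t)=\min\Big\{x:\sum_s\omega_s\,\#\{n:x_n(t-s)\le x\}\ge y\Big\}.
\]
Each delayed path $x_n(\cdot-s)$ is a ladder path, and so is $\xi_y$, by the argument of Lemma~\ref{lem:sort}. Also, $\xi_y(t)=0$ exactly when $y\le\hat m(t)$. Draw $\eta$ uniformly from $(0,1)$, and let server $k$ apply Lemma~\ref{lem:short} to $\xi_{k-\eta}$.

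Every server $k\le\lfloor\hat m(t)\rfloor$ is active in slot $t$. So the penalty terms in \eqref{eq:alg1}, including $\bar f$, total at most $c\,\E\sum_t\hat r(t)\le c\,\E\sum_tr(t)$.

Let $\Psi(x)=\int_0^xe_{\lceil y\rceil}\,dy$, which is convex. Averaged over $\eta$, the power in slot $t$ is at most
\[
\Psi(\hat m(t))+\int_{\hat m(t)}^Np(\xi_y(t))\,dy .
\]
The integral equals the $\omega$-average of the sleep and setup power of the fixed policy. By Jensen's inequality, the first term is at most the $\omega$-average of its active power. Summing over $t$ gives at most its total energy, plus $NW\sum_ss\,\omega_s$ from the slots $t\le0$. Adding the spare servers completes the proof.
\end{proof}

The extra terms depend on neither the setup times nor the traffic law. In particular, $V$ may be much smaller than the setup times.

\section{Conclusions}
For equally fast servers with common sleep modes and no request queue, the loss from solving one problem per server is governed by the wake-up mechanism. There is no loss with staged setups. The worst-case factor in waste is between $\Gamma$ and $1+\Gamma$ with on-demand setups, and it is $\Theta(\log N)$ with timers when $\rho$ is bounded. The lower bounds concern Algorithm 1 and do not exclude better efficient algorithms. Servers with different speeds or sleep modes, and exact solutions with a request queue, remain open.

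\section*{Appendix A--- Proof of Lemma \ref{lem:pieces}}
Call an interval of $\mathcal J$ \emph{long} if its length is at least $\theta$, and \emph{short} otherwise. Let $n$ be the number of long intervals. Let $A(t)$ count those that have begun by slot $t$, and let $R(t)$ count those with return time at most $t$. Then $Y(t)=A(t)-R(t)$ long intervals contain $t$. A piece of level $q$ is of one of three kinds.

\emph{1) $Y<q$ throughout the piece.} Each slot $t$ of the piece has $Y(t)<q\le X(t)$. The total length of these pieces is therefore at most the sum of $X-Y$ over all slots. This is the total length of the short intervals.

\emph{2) $Y<q$ in its first slot, but $Y\ge q$ in a later one.} The piece contains a slot $t$ with $Y(t-1)<q\le Y(t)$. There are at most $n$ such pairs $(q,t)$, hence at most $n$ such pieces.

\emph{3) $Y(t)\ge q$ in its first slot $t$.} Define its \emph{depth} as $\Delta=Y(t)-q+1$, so that $1\le\Delta\le\min\{n,N\}$. If the piece is $[t,t')$, then $t'$ is at least the $q$th largest return time among the long intervals containing $t$. Thus
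\begin{equation}\label{eq:progress}
R(t')\ge R(t)+\Delta .
\end{equation}

Fix $i\ge0$ and consider the pieces of the third kind with $2^i\le\Delta<2^{i+1}$. The clock $\nu=A+R$ is nondecreasing and takes values in $[0,2n]$. Group these pieces by the value of $\lfloor\nu/2^i\rfloor$ in their first slot. There are at most $2n/2^i+1$ groups.

By \eqref{eq:progress}, a group contains at most one piece of each level. Between any two slots, $Y$ changes by no more than $\nu$ does. So $Y$ takes at most $2^i$ consecutive values over the first slots of a group, and the level $q=Y-\Delta+1$ takes at most $2^{i+1}$ values. The number of pieces for this $i$ is therefore at most $4n+2^{i+1}$.

Summing over $i$ with $2^i\le\min\{n,N\}$ gives at most $4n(1+\log_2N)+4n$ pieces of the third kind. The second and third kinds together contribute at most $(9+4\log_2N)n\theta$. The long intervals contribute $n\theta$ to the sum over $\mathcal J$, and the lemma follows. \hfill$\square$

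\section*{Appendix B--- Converse parts of Theorems \ref{th:demand} and \ref{th:timed}}
All examples use \eqref{eq:reject} with integer loads and $e_k=W=1$. They have finitely many traffic paths. One of them, the \emph{quiet path}, has probability $1-\delta$.

Staying active costs a server $T$, while missing its load on a path of probability $p$ costs at least $pc$. We take $c$ so large that, under Algorithm 1, server $k$ is active whenever $\lambda(t)\ge k$, on every path. Our central policies also reject nothing. The waste of each policy is then the expectation of its energy minus $\sum_t\lambda(t)$, a quantity that is nonnegative on every path. The central policies do not depend on $\delta$ or $c$. Letting $\delta\to0$ first, it suffices to compare wastes on the quiet path.

\subsection*{Timed sleep}
Take $L=1$ and a setup time of one slot. The quiet path has no load. Otherwise an alarm is observed in a uniformly random slot $t_0$, and
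\[
\lambda(t)=\min\{N,\lfloor(t-t_0)/3\rfloor\}\quad\text{for }t\ge t_0,
\]
with no load before $t_0$.

Suppose server $k$ begins an absence in slot $t\le T-3k-1$ of the quiet path. An alarm may come in slot $t+1$, so the server must be back by slot $t+1+3k$. The absence and the following active slot thus last at most $3k+2$ slots and cost $2$. Hence Algorithm 1 wastes at least $\sum_k2T/(3k+2)-O_N(1)$.

A central policy can make server $n$ active in the slots congruent to $3n$ modulo $3N$. This wastes $2T/3+O_N(1)$. After an alarm it sends no server to sleep. At least $k$ servers are then active from slot $t_0+3k$ on, for each $k\le N$, so nothing is rejected. As $T\to\infty$, the limiting ratio is at least
\[
\sum_{k=1}^N\frac1{k+2/3}\ge\ln(1+3N/5).
\]

\subsection*{On-demand setups}
If $L=1$, then $\Gamma=1$ and any instance with positive optimal waste suffices. So let $L\ge2$, and let $j$ attain the maximum defining $\Gamma$. For an integer $K\ge L$, put
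\[
n_i=K^{2i-1},\qquad s_i=n_1+\cdots+n_i\qquad(1\le i\le j),
\]
and $s_0=0$. Take an integer $N_0>s_j$, and set
\[
P=\tau_L+2,\quad T=(N_0+2)P,\quad N=N_0+2+s_j .
\]
Let $g_i=K^{-2i}$ for $0\le i<j$, where $g_0=1$ is the active power. Choose $g_j>\cdots>g_L=0$ below $1/(KN)$.

The quiet load is $\lambda_0(t)=\lfloor t/P\rfloor$. Each other path has one \emph{surge} $(t,i)$, with $1\le i<j$ and $\tau_i<t\le T$, and every such surge has positive probability. The surge is announced in slot $t-\tau_i$ and adds $s_i$ to the load of slot $t$.

A central policy keeps $n_i$ reserve servers in mode $i$ for each $i<j$. Waking them covers any surge. It keeps all other servers in mode $j$ and wakes one for each increase of $\lambda_0$. On the quiet path it wastes at most
\begin{equation}\label{eq:central}
(N_0+2)(\tau_j+jP/K).
\end{equation}

Now consider server $k$ under Algorithm 1, where $s_j<k\le N_0$. For $1\le i\le j$, let \emph{phase $i$} consist of the $n_iP$ slots with
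\[
k-s_i\le\lambda_0(t)<k-s_{i-1}.
\]
On the quiet path the server has no load in these phases. If it never uses a mode $i$ or deeper during phase $i$, it wastes at least
\[
g_{i-1}n_iP=KP\ge\tau_1+\cdots+\tau_j .
\]

Suppose instead that it uses such a mode in every phase $i$. In the first slot $t$ after phase $i$, it cannot be in mode $i$ or deeper. For $i=1$ this is because it must be active. For $i\ge2$ it would miss the surge $(t+1+\tau_{i-1},\,i-1)$. So it begins a setup of length at least $\tau_i$ right after its last slot of phase $i$ in such a mode. These setups are distinct for different $i$, and again it wastes at least $\tau_1+\cdots+\tau_j$.

Algorithm 1 therefore wastes at least $(N_0-s_j)(\tau_1+\cdots+\tau_j)$. Divide by \eqref{eq:central}, and let $N_0\to\infty$ and then $K\to\infty$. The quotient tends to $\Gamma$. \hfill$\square$

\section*{Appendix C--- Proof of Theorem \ref{th:forecast}}
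For each server, let $y_j(t)=a_j(t)-o_j(t)$ be the inflow retained by queue $j$. Then $0\le y_j(t)\le a_j(t)$. Define
\[
D=\E\sum_{k,j,t}y_j(t).
\]
The queue update can be written as
\[
z_j(t)=z_j(t-1)+y_j(t)-\ell_j(t),
\]
where $0\le\ell_j(t)\le d_j(t)$, and $\ell_j(t)=d_j(t)$ if $z_j(t)>0$. Say that a binary sequence \emph{rises} at $t$ if it changes there from $0$ to $1$. Let $n_j$ be the number of rises of $F_j$. Then
\begin{gather}
\sum_{t\in I}y_j(t)\le b_j+\sum_{t\in I}d_j(t)\quad\text{for every interval }I,\label{eq:q1}\\
\sum_tF_j(t)d_j(t)\le\sum_ty_j(t),\qquad b_jn_j\le\sum_ty_j(t).\label{eq:q2}
\end{gather}
The first inequality follows by telescoping. The second holds because $F_j(t)=1$ implies $z_j(t)>0$, and the queue starts empty. The third holds because each rise ends a separate climb from $0$ to $b_j$.

\subsection*{Step 1: Bounding $D$ by the optimal waste}
Fix a policy $\pi$. By conditioning on its randomization, we may assume that it uses none. For each $k$, put $\tau_0=0$ and
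\[
\chi_j(t)=\ind\{x_{(k)}(t-\tau_j)\le\tau_j\},\qquad 0\le j\le L .
\]
This indicator is $\F_{t-\tau_j}$-measurable. We have $\chi_0(t)=\ind\{k\le m(t)\}$, and $\chi_0\le\cdots\le\chi_L$ by \eqref{eq:back}. Since $v_k=cu$ and $c\ge e_k$, inequality \eqref{eq:lower} reads
\begin{equation}\label{eq:parts}
C(\pi)-C_0\ge R^\pi+I^\pi+\E\mathcal E,
\end{equation}
where
\[
R^\pi=\E\sum_{k,t}o_0(1-\chi_0),\qquad I^\pi=\E\sum_{k,t}e_k(1-u)\chi_0 .
\]

We split $D$ according to the value of $\chi_j$. Replacing $a_j(1-\chi_j)$ by $o_{j-1}(1-\chi_j)$ changes the expected sum by at most $\varepsilon_a$. Since $1-\chi_j\le1-\chi_{j-1}$,
\begin{align}
&\E\sum_{k,j,t}y_j(1-\chi_j)\nonumber\\
&\quad\le\varepsilon_a+\E\sum_{k,j,t}\big[o_{j-1}(1-\chi_{j-1})-o_j(1-\chi_j)\big]\nonumber\\
&\quad\le\varepsilon_a+R^\pi .\label{eq:off}
\end{align}

Next apply \eqref{eq:q1} to every maximal interval on which $\chi_j=1$. Over all $k$ there are at most $N+U_j$ such intervals. By \eqref{eq:cross} and $\sum_j\tau_j\le\Gamma\tau_L$,
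\[
\sum_jb_j(N+U_j)\le\tfrac12(NW\tau_L+\mathcal S).
\]
Therefore
\begin{align}
\E\sum_{k,j,t}y_j\chi_j\le{}&\tfrac12(NW\tau_L+\E\mathcal S)+\varepsilon_d\nonumber\\
&+\tfrac12\,\E\sum_{k,j,t}w_j(1-u)\chi_j .\label{eq:on}
\end{align}
To bound the last sum, use $(1-u)\chi_j\le(1-u)\chi_0+\chi_j-\chi_0$. Shifting time by $\tau_j$ gives
\[
\sum_t(\chi_j-\chi_0)\le\tau_j+\sum_t\ind\{0<x_{(k)}(t)\le\tau_j\}.
\]
We have $\sum_jw_j=e_k\le W$, and $\sum_jw_j\ind\{x\le\tau_j\}\le p(x)$ for every position $x>0$. Hence
\[
\E\sum_{k,j,t}w_j(1-u)\chi_j\le I^\pi+\E\mathcal E+NW\tau_L .
\]
Combine this with \eqref{eq:parts}--\eqref{eq:on} and $\mathcal S\le\mathcal E$, and take the infimum over $\pi$:
\begin{equation}\label{eq:dual}
D\le C^*-C_0+NW\tau_L+\varepsilon .
\end{equation}

\subsection*{Step 2: Bounding the algorithm's waste by $D$}
If $G_1(t)=1$, then $M(s)<j$ for all $j$ and all $s\in[t-\tau_j,t]$. By Lemma~\ref{lem:follow}, the server is active in slot $t$. Call energy \emph{unused} unless the server is active and $u(t)=1$. By \eqref{eq:upper},
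\begin{equation}\label{eq:alg2}
C_2-C_0\le\E[\text{unused energy}]+R,
\end{equation}
where $R=\E\sum_{k,t}o_0(1-G_1)$.

Put $G_{L+1}=1$. An overflow $o_j(t)>0$ forces $F_j(t)=1$, so $o_j(1-G_j)=o_j(1-G_{j+1})$. It follows that
\[
a_j(1-G_j)\le y_j+o_j(1-G_{j+1}).
\]
Since $G_j(t)$ is $\F_{t-\tau_j}$-measurable, we may replace $a_j$ by $o_{j-1}$ on the left in expectation, with total error at most $\varepsilon_a$. Telescoping over $j$ gives
\begin{equation}\label{eq:pen}
R\le D+\varepsilon_a .
\end{equation}

If $F_j$ rises at $t$, call $[t-\tau_j,t)$ a \emph{lead-in}. By \eqref{eq:q2}, the energy of a server in its lead-ins is at most
\[
\sum_jW\tau_jn_j=2\Gamma\sum_jb_jn_j\le2\Gamma\sum_{j,t}y_j(t).
\]
If $G_j$ rises at $t$, then some $F_i$ with $i\ge j$ rises at $t$, so $[t-\tau_j,t)$ lies in a lead-in. A setup from mode $j$ that begins at $s$ has $M(s-1)=j>M(s)$. This forces $G_j$ to rise at $s+\tau_j$. Thus every setup lies in a lead-in.

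Now let slot $t$ lie outside all lead-ins. Then $G_j(t)=0$ implies $G_j=0$ on $[t,t+\tau_j]$. So $M(t)$ is the largest $j$ with $G_j(t)=0$, or $0$ if there is none, and the server draws $\sum_jw_jG_j(t)$. Its unused energy in this slot is at most
\[
(1-u)\sum_jw_jF_j+g_1u(1-G_1).
\]
By \eqref{eq:q2}, the first term has expected total at most $2(D+\varepsilon_d)$. The second has expected total at most $R$, because $g_1u\le o_0$. With \eqref{eq:alg2} and \eqref{eq:pen},
\[
C_2-C_0\le(4+2\Gamma)D+2\varepsilon .
\]
Substituting \eqref{eq:dual} proves the first claim.

\subsection*{Step 3: Direct forecasts}
If every $a_j$ forecasts $o_0$, only \eqref{eq:off} and \eqref{eq:pen} need new proofs. Using $y_j\le a_j$ and $\chi_j\ge\chi_0$ bounds the left side of \eqref{eq:off} by $\varepsilon_a+LR^\pi$. So \eqref{eq:dual} holds with $L(C^*-C_0)$ in place of $C^*-C_0$. Inequality \eqref{eq:pen} is unchanged, because $1-G_1\le\sum_j(1-F_j)$ and $a_j(1-F_j)\le y_j$. \hfill$\square$

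\begin{thebibliography}{99}
\bibitem{WN} X. Wei and M. J. Neely, ``Data center server provision: Distributed asynchronous control for coupled renewal systems,'' arXiv:1512.01609, 2015.
\bibitem{WN2} X. Wei and M. J. Neely, ``Asynchronous optimization over weakly coupled renewal systems,'' \emph{Stochastic Systems}, 2018. arXiv:1608.00195.
\bibitem{GHK} A. Gandhi, M. Harchol-Balter, and M. A. Kozuch, ``Are sleep states effective in data centers?'' in \emph{Proc. International Green Computing Conference}, 2012.
\bibitem{GHA} A. Gandhi, M. Harchol-Balter, and I. Adan, ``Server farms with setup costs,'' \emph{Performance Evaluation}, 2010.
\bibitem{MD} V. J. Maccio and D. G. Down, ``Asymptotic performance of energy-aware multiserver queueing systems with setup times,'' in \emph{Proc. American Control Conference}, 2018.
\bibitem{MDBL} D. Mukherjee, S. Dhara, S. Borst, and J. S. H. van Leeuwaarden, ``Optimal service elasticity in large-scale distributed systems,'' arXiv:1703.08373, 2017.
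\bibitem{Chit} B. Chitsaz, A. Khonsari, M. Moradian, A. Dadlani, and M. S. Talebi, ``Scaling power management in cloud data centers: A multi-level continuous-time MDP approach,'' arXiv:2108.01292, 2021.
\bibitem{Hong} Y. Hong, X. Zhang, Q. Xie, Y. Chen, and W. Wang, ``Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs,'' arXiv:2609.38132, 2026.
\bibitem{LWAT} M. Lin, A. Wierman, L. L. H. Andrew, and E. Thereska, ``Dynamic right-sizing for power-proportional data centers,'' \emph{IEEE/ACM Transactions on Networking}, 2013.
\bibitem{AQ} S. Albers and J. Quedenfeld, ``Optimal algorithms for right-sizing data centers,'' arXiv:1807.05112, 2018.
\bibitem{AIS} J. Augustine, S. Irani, and C. Swamy, ``Optimal power-down strategies,'' \emph{SIAM Journal on Computing}, 2008.
\bibitem{Albers} S. Albers, ``On energy conservation in data centers,'' in \emph{Proc. ACM SPAA}, 2017.
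\bibitem{LCA} T. Lu, M. Chen, and L. L. H. Andrew, ``Simple and effective dynamic provisioning for power-proportional data centers,'' \emph{IEEE Transactions on Parallel and Distributed Systems}, 2013.
\bibitem{GT} X. Guo and P. Tomecek, ``Connections between singular control and optimal switching,'' \emph{SIAM Journal on Control and Optimization}, 2008.
\bibitem{CS} A. J. Clark and H. Scarf, ``Optimal policies for a multi-echelon inventory problem,'' \emph{Management Science}, 1960.
\bibitem{MT} A. Muharremoglu and J. N. Tsitsiklis, ``A single-unit decomposition approach to multiechelon inventory systems,'' \emph{Operations Research}, 2008.
\bibitem{AO} A. Angelus and \"O. \"Ozer, ``When variability trumps volatility: Optimal control and value of reverse logistics in supply chains with multiple flows of product,'' \emph{Manufacturing \& Service Operations Management}, 2021.
\bibitem{LPRS} R. Levi, M. P\'al, R. O. Roundy, and D. B. Shmoys, ``Approximation algorithms for stochastic inventory control models,'' \emph{Mathematics of Operations Research}, 2007.
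\bibitem{LRTW} R. Levi, R. Roundy, V. A. Truong, and X. Wang, ``Provably near-optimal balancing policies for multi-echelon stochastic inventory control models,'' \emph{Mathematics of Operations Research}, 2017.
\bibitem{Put} M. L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.
\end{thebibliography}
\end{document}
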